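# Learning How to Cooperate and to Punish: A Folk Theorem without a Common Language at Logarithmic Horizons

Claude

*Autonomous unpublished manuscript*

This paper studies discounted repeated games with observed actions whose players have no common labels for their positions or actions, so that their strategies must respect the symmetries of the stage game. Preferences may conflict, and there is neither communication nor public randomization. Suppose that payoffs lie in $[0,1]$ and that the players have $N$ actions in total, at least two each. Every symmetric payoff vector whose $\gamma$-neighborhood in the maximum norm is feasible and individually rational is shown to be a subgame-perfect equilibrium payoff once the horizon $1/(1-\delta)$ exceeds a universal constant times $\gamma^{-4}\log(N/\gamma)$. For fixed $\gamma\le 1/4$, the order $\log N$ cannot be improved. Even three players whose positions are identified can need a horizon of order $\log N/\log\log N$, because of the time it takes to learn how to punish.

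KEYWORDS: Attainable strategies, coordination, folk theorem, precedents, repeated games.

## 1. INTRODUCTION

AN IMPLICIT CONTRACT tells each party what to do, and what to do if someone else fails to comply. The folk theorem takes for granted that the parties can refer to one another's actions in order to specify these things. Crawford and Haller (1990) showed how to dispense with that assumption. Players without a common description of the game are confined to *attainable* strategies, which treat symmetric actions and positions alike until the history of play separates them.

Crawford and Haller analyzed two players with identical preferences. Among their motivations, however, was a broader question: which outcomes can a long-term relationship support when its members must also learn how to coordinate? This paper answers that question for finite games with observed actions and a full-dimensional set of feasible, individually rational payoffs. It also determines the order of the patience required in the worst case.

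The amount of patience is the central issue. Players with unlimited time could try every action and so build a complete common language. But that can take a number of stages proportional to the number of actions, which is enormous when an action is a plan with many components. Settling the players' actions one at a time is similarly slow when there are many players. If such delays were unavoidable, the folk theorem would say little about complex relationships among strangers.

The delays turn out to be avoidable. Let $N$ be the sum of the numbers of the players' actions, assume that each player has at least two, and normalize payoffs to $[0,1]$. There are three main conclusions.

First, players whose positions are distinguished can single out a member of any nonempty family of sets of actions, with at most $k$ actions per player in each set, in at most $\log_2N+k+1$ stages on average (Theorem 1). It follows that every game with identical preferences can be coordinated efficiently in $O(\log N)$ expected stages with no common language at all (Theorem 2).

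Second, learning can be made self-enforcing. If a payoff vector respects the symmetries of the game, and all vectors within $\gamma$ of it in each coordinate are feasible and individually rational, then it is exactly the payoff of an attainable subgame-perfect equilibrium whenever
$$\frac1{1-\delta}\ \ge\ C\gamma^{-4}\log\frac N\gamma .$$
The constant $C$ is the same for all games and all numbers of players (Theorem 3).

Third, the logarithm is a real cost of lacking a common language. There are games in which $\gamma=1/4$ and a horizon of ten stages suffices with a common language, but a horizon of order $\log N$ is necessary without one. Order $\log N/\log\log N$ can be necessary even for three players who can tell each other apart (Theorem 4). Those players can learn any one action combination in three stages. What takes them time is learning a credible threat.

Section 2 presents the learning rule in an example, and Section 3 defines the model. Section 4 analyzes the rule, and Section 5 proves the folk theorem. Section 6 gives the lower bounds. Section 7 discusses related work.

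## 2. AN EXAMPLE

Suppose that $n$ workers must divide $n$ indistinguishable tasks, and that they are paid only in stages in which each takes a different task. Assume for now that they are ranked by seniority.

In each stage, let every unassigned worker try a randomly chosen unassigned task. The choices are then reviewed in order of seniority. A worker's choice becomes his permanent assignment if the task is still free when his turn comes.

Consider one worker, and suppose that by his turn his seniors have left open a fraction $\rho$ of the options he had at the start of the stage. He chose independently of them, so he is assigned with probability $\rho$. Otherwise he goes into the next stage with at most the fraction $\rho$ of his options. If an assigned worker is counted as having no options, the expected number of his options is multiplied by at most
$$\rho(1-\rho)\le \tfrac14 .$$
The workers begin with $n^2$ options in total, so someone is still unassigned after $t$ stages with probability at most $n^24^{-t}$.

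A sharper estimate is possible for this game. The point of this one is that it never uses the reason why one worker's choice rules out another's. If the others' choices eliminate few of a player's options, his own choice is likely to stand. If they eliminate many, he has learned a great deal by watching. The argument applies however intricately actions interact.

Three further problems arise in general. A punishment may require a compatible repertoire of several actions for each punisher. Seniority must itself be created by play. And players with conflicting interests must be willing to experiment as prescribed, although their experiments affect both their current payoffs and their future roles.

## 3. REPEATED GAMES WITHOUT A COMMON LANGUAGE

There are $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions. These sets are taken to be disjoint, and $N=\sum_i|A_i|$. An action combination $a$ is identified with the set of its $n$ actions, and yields the payoff vector $u(a)\in[0,1]^n$.

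The game is played in stages $t=0,1,\dots$, and all realized actions are observed and remembered. Players randomize privately and independently. They cannot communicate, and they observe no other signals. Player $i$'s payoff is $(1-\delta)E\sum_t\delta^tu_i(a^t)$. The number $1/(1-\delta)$ is the *horizon*.

Following Nash (1951), a *symmetry* is a permutation $g$ of $\bigcup_iA_i$ that maps each $A_i$ onto some $A_{g(i)}$ and satisfies $u_{g(i)}(ga)=u_i(a)$ for all $i$ and $a$. It acts on histories stage by stage. It acts on payoff vectors and on combinations of behavior strategies by
$$(gw)_{g(i)}=w_i,\qquad (g\sigma)_{g(i)}(gx\mid gh)=\sigma_i(x\mid h).$$

Fix a group $G$ of symmetries. With no common language, $G$ contains all of them, and a partial language corresponds to a subgroup. A combination $\sigma$ is *attainable* if $g\sigma=\sigma$ for all $g\in G$. Let $G_0$ be the subgroup with $g(i)=i$ for all $i$. Invariance under $G_0$ is the constraint that remains when positions are identified. (Crawford and Haller's Appendix formalizes symmetry for two players through partitions of the payoff matrix, which can be coarser than the orbits used here. All results below refer to Nash's definition.)

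An *attainable subgame-perfect equilibrium* is an attainable combination from which no player can profitably deviate after any history. Deviations are unrestricted.

A vector $v$ is *symmetric* if $gv=v$ for all $g\in G$. The payoff vector of every attainable combination is symmetric. A vector is *feasible* if it lies in the convex hull of $u(A_1\times\dots\times A_n)$. It is *individually rational* if it gives each player $i$ at least
$$\underline v_i=\min_{\alpha_{-i}}\max_{a_i}u_i(a_i,\alpha_{-i}),$$
where the other players mix independently. Let $V$ be the set of feasible, individually rational vectors. Throughout, $\|\cdot\|$ is the maximum norm. A vector $v$ has *margin* $\gamma>0$ if every $w$ with $\|w-v\|\le\gamma$ belongs to $V$. This implies $\gamma\le1/2$.

Positions will be separated by random switching, the device in Crawford and Haller's two-action example. Under the *switching rule*, each player chooses uniformly in an initial stage. In each later stage he repeats his previous action with probability $1/2$, and otherwise chooses uniformly among his other actions. His *record* is the binary string showing when he switched. This rule is $G$-invariant, gives every action positive probability, and makes the records independent strings of fair bits. A history is *separating* if all $n$ records differ.

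LEMMA 1: *Suppose that a $G$-invariant opening phase can end in a $G$-invariant set of separating histories. Choose one history $h$ from each $G$-orbit of this set, and assign to it any $G_0$-invariant continuation $\sigma^h$. Then assigning $g\sigma^h$ to $gh$ is unambiguous, and the resulting continuation play is $G$-invariant.*

PROOF: If $gh=h$, then players $i$ and $g(i)$ have the same record for every $i$, so $g\in G_0$. Hence $gh=g'h$ implies $g^{-1}g'\in G_0$ and $g\sigma^h=g'\sigma^h$. Invariance holds by construction. *Q.E.D.*

After a separating history, therefore, strategies may use a numbering of the players.

## 4. LEARNING FROM PRECEDENTS

Let $\mathcal W$ be a nonempty family of subsets of $\bigcup_iA_i$. The players keep a list $P$ of *precedents*, initially empty and always contained in some member of $\mathcal W$. Player $i$'s *candidates* are the elements of
$$Q_i(P)=\{x\in A_i\setminus P:\ P\cup\{x\}\subseteq W\text{ for some }W\in\mathcal W\}.$$

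Under the *precedent rule*, each player who has candidates plays one of them, chosen uniformly. The actions just played are then examined in the order $1,\dots,n$. Each is appended to the list if it is a candidate for the list as it then stands. The rule stops when nobody has a candidate. Let $T$ be the number of stages it takes.

THEOREM 1: *Suppose that no member of $\mathcal W$ contains more than $k\ge1$ actions of any one player. Whatever players without candidates do, the precedent rule stops with $P\in\mathcal W$, and*
$$\Pr\{T>t\}\le N2^{k-1-t},\qquad ET\le\log_2N+k+1 .\tag{1}$$
*If $k=1$, then $\Pr\{T>t\}\le N4^{-t}$ and $ET\le\log_4N+4/3$. The same bounds hold from any initial list contained in a member of $\mathcal W$.*

REMARKS: If $\mathcal W$ is $G_0$-invariant, so is the rule, because $Q_i(gP)=gQ_i(P)$ for $g\in G_0$. It is important that $k$ and $\log N$ enter (1) additively. Punishments will require $k$ of order $\log N$, so learning their actions one combination at a time would give only a bound of order $(\log N)^2$.

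PROOF: If nobody has a candidate and $P\subseteq W\in\mathcal W$, then $P=W$. To bound $T$, put
$$\phi_i(P)=|Q_i(P)|\,2^{\,k-|P\cap A_i|}.$$
Neither $Q_i(P)$ nor $\phi_i(P)$ increases as $P$ grows.

Suppose that a stage begins at $P$ with $Q_i(P)\ne\emptyset$. Condition on the actions of players $1,\dots,i-1$. They determine the list $P'$ against which $i$'s action is examined. Let $\rho=|Q_i(P')|/|Q_i(P)|$, so that $\phi_i(P')=\rho\phi_i(P)$.

Player $i$'s action is uniform on $Q_i(P)$ and independent of theirs, so it is appended with probability $\rho$. In that event $\phi_i$ falls by a further factor of at least two. The expectation of $\phi_i$ at the end of the stage is thus at most
$$\rho\left(1-\frac\rho2\right)\phi_i(P)\le\frac12\phi_i(P).$$
After $t$ stages, therefore, $E\sum_i\phi_i\le N2^{k-t}$. A player who still has a candidate has at most $k-1$ precedents, and hence $\phi_i\ge2$. Markov's inequality gives the first bound in (1).

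If $k=1$, a player whose action is appended has no candidates left. The same argument, applied to $|Q_i|$, gives the factor $\rho(1-\rho)\le1/4$.

Finally, for $x\ge1$ and $b>1$,
$$\sum_{t\ge0}\min\{1,xb^{-t}\}\le\log_bx+\frac b{b-1}.\tag{2}$$
Indeed, with $y=\lceil\log_bx\rceil-\log_bx$, the sum equals $\log_bx+y+b^{1-y}/(b-1)$. The last two terms form a convex function of $y$ that equals $b/(b-1)$ at both $0$ and $1$. The bounds on $ET$ follow. *Q.E.D.*

This already bounds the cost of learning when preferences are identical.

THEOREM 2: *If all players have the same payoff function, some attainable combination settles permanently on a payoff-maximizing action combination after at most $\frac52\log_2N+2$ stages on average. Optimal attainable play therefore falls short of the maximal payoff by at most $(1-\delta)(\frac52\log_2N+2)$.*

PROOF: Use the switching rule until the history is separating. After the initial stage and $t$ further stages, two records coincide with probability at most $\binom n2 2^{-t}$. Since $\binom n2\le N^2/8$, (2) shows that this phase lasts at most $2\log_2N$ stages on average.

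Let $a$ maximize the payoff. By Lemma 1, the players can next follow the precedent rule for $\{ga:g\in G_0\}$, each repeating his precedent forever once he has one. Apply Theorem 1 with $k=1$. *Q.E.D.*

## 5. EQUILIBRIUM PLAY

Preferences are now arbitrary.

THEOREM 3: *There is a universal constant $C$ with the following property. In any game described in Section 3, let $v$ be symmetric with margin $\gamma$. If*
$$\frac1{1-\delta}\ge C\gamma^{-4}\log\frac N\gamma ,\tag{3}$$
*then $v$ is the payoff vector of an attainable subgame-perfect equilibrium.*

REMARKS: Symmetry, feasibility, and individual rationality are all necessary. The margin is a quantitative form of the full-dimensionality condition of Fudenberg and Maskin (1986). No attempt is made to optimize $C$ or the power of $\gamma$.

In the equilibrium, players never try to label the whole game. They learn each action combination when it is to be used, and they learn a punishment only after someone has deviated.

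PROOF: Put
$$r=\frac\gamma8,\qquad\varepsilon=\frac{r^2}8,\qquad\kappa=\frac{\varepsilon^2}{24},$$
$$k=\left\lceil\frac{\ln N}{2r^2}\right\rceil,\qquad \ell=\left\lceil\log_2\frac{4(n+1)}\varepsilon\right\rceil,\qquad L=\left\lceil\log_{3/2}\frac{2n^2}r\right\rceil .$$
For a sufficiently large universal $C$, (3) implies
$$(1-\delta)(\ell+\log_2N+3)\le\kappa,\qquad(1-\delta)(L+1)\le\kappa,\qquad(1-\delta)(\log_2N+k+1)\le\frac{r^2}4.\tag{4}$$
Because $1-\delta\le\kappa$, there are integers $B$ and $M$ with
$$\beta\equiv1-\delta^B\in[\varepsilon/2,\varepsilon],\qquad\pi\equiv1-\delta^M\in[r/4,r/2].$$
All discounted sums below are multiplied by $1-\delta$.

Steps 1–4 construct, for every $w$ with $\|w-v\|\le r$, a $G_0$-invariant subgame-perfect equilibrium with payoff $w$. Step 5 adds an opening phase that separates the positions.

*Step 1: States and blocks.* Let $v^0=v$. For each player $j$, let $v^j$ be $v$ with its $j$th coordinate reduced by $4r$. A *state* is a pair $(j,d)$ with $j\in\{0,\dots,n\}$, $d\in\mathbb R^n$, and
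$$\|d\|\le r,\qquad |d_j|\le\varepsilon\ \text{ if }j\ne0.\tag{5}$$
The state *promises* the payoff vector $v^j+d$. Every promise to player $i$ lies in $[v_i-4r-\varepsilon,\,1]$.

In state $(j,d)$, put $s=v^j+2d$. This vector is within $6r$ of $v$, so it is feasible. By Carathéodory's theorem it is a convex combination of at most $n+1$ stage payoff vectors. Round the weights up or down to multiples of $2^{-\ell}$, preserving their sum. This gives action combinations $a(z)$, indexed by $z\in\{0,1\}^\ell$, such that for uniformly distributed $z$,
$$\|Eu(a(z))-s\|\le(n+1)2^{-\ell}\le\varepsilon/4.\tag{6}$$

The players then carry out a *block* of three phases.

(a) *Lottery.* They follow the switching rule for $\ell+1$ stages. The outcome $z$ is the digitwise sum modulo two of the records of players 1 and 2 in this phase.

(b) *Learning.* They follow the precedent rule for $\{ga(z):g\in G_0\}$, starting from an empty list. A player who has a precedent repeats it.

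(c) *Use.* They play the resulting combination, whose payoff vector is $u(a(z))$, for $B$ stages.

If someone takes an action of probability zero in (b) or (c), the block ends and the lowest-numbered such player is punished as in Step 3. Otherwise a new block begins in the state $(j,d')$ defined next.

*Step 2: Keeping promises.* Discount to the beginning of the block. Let $c$ be the realized discounted payoff vector from (a). Given $z$, let $f(z)$ be the expected discounted payoff vector from (b) and (c), and put
$$\theta(z)=E[\delta^{\ell+1+T}\mid z],\qquad D(z)=(1-\beta)\theta(z),\qquad b=1-ED(z).$$
Define $y$ and $d'$ by
$$v^j+d=Ef(z)+(1-b)(v^j+y),\qquad d'=y-\frac c{D(z)}.\tag{7}$$
Conditional on everything that happens in the lottery, the expected payoff from the block and the next promise together is
$$c+f(z)+D(z)(v^j+d')=f(z)+D(z)(v^j+y).\tag{8}$$
This depends only on $z$, and by (7) its expectation is the current promise.

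It remains to check that $(j,d')$ is a state. Theorem 1, (4), and the inequality $1-\delta^t\le(1-\delta)t$ give $\theta(z)\ge1-\kappa$ and $\|c\|\le\kappa$. Hence $\beta\le b\le\beta+\kappa\le1/2$ and $D(z)\ge1/2$.

Phase (c) contributes $\beta\theta(z)u(a(z))$ to $f(z)$, and phase (b) contributes between $0$ and $\kappa$ to each coordinate. Thus $\|f(z)-\beta u(a(z))\|\le\kappa$. By (6), the vector $\xi=Ef(z)-bs$ satisfies $\|\xi\|\le2\kappa+\beta\varepsilon/4$. Substituting in (7),
$$y=\frac{(1-2b)d-\xi}{1-b}.$$
Since $0\le(1-2b)/(1-b)\le1-\beta$ and $6\kappa=\varepsilon^2/4\le\beta\varepsilon/2$, every coordinate satisfies
$$|d_i'|\le(1-\beta)|d_i|+6\kappa+\frac{\beta\varepsilon}2\le(1-\beta)|d_i|+\beta\varepsilon .$$
This preserves both requirements in (5). Promises are bounded and $\delta<1$, so iterating (8) shows that each promise is the actual expected payoff from its state.

*Step 3: Punishments.* By Lemma 2 in the Appendix, the players other than $i$ have a combination $\alpha^i$ of independent mixed actions, each using at most $k$ actions, that holds $i$ to at most $\underline v_i+r\le v_i-7r$. The same is true of $g\alpha^i$ for every $g\in G_0$. Let $W^i$ be the set of actions that have positive probability under $\alpha^i$.

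The punishment of $i$ lasts exactly $M$ stages, whatever happens during it. The other players follow the precedent rule for $\{gW^i:g\in G_0\}$ from an empty list, and those without candidates choose uniformly among all their actions.

If the rule stops before the punishment ends, with list $P$, they play a combination $g\alpha^i$ with $g\in G_0$ and $gW^i=P$ in each remaining stage. If there are several such combinations, they use the one whose probabilities, read in the order of the list $P$, are lexicographically smallest. This selection commutes with $G_0$. Throughout, player $i$ mixes uniformly over his stage-game best replies to the others' prescribed mixed actions.

Let $c_l$ now denote player $l$'s realized discounted payoff during the punishment. Afterward, play resumes in state $(i,d)$, where
$$d_i=0,\qquad d_l=-\delta^{-M}c_l\quad(l\ne i).$$
This is a state, because $|d_l|\le\pi/(1-\pi)\le r$.

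Every player $l\ne i$ receives exactly $\delta^Mv_l$ from the punishment and the ensuing promise together, whatever is played. He is therefore indifferent among all his actions during the punishment. Player $i$'s actions affect neither the others' behavior during the punishment nor his own promise afterward, so stage-game best replies are optimal for him.

Player $i$ earns at most $1$ per stage while the others learn, and at most $v_i-7r$ in expectation after that. Since $v_i-7r\ge0$, (1) and (4) bound his payoff at the start of his punishment by
$$\pi(v_i-7r)+\frac{r^2}4+(1-\pi)(v_i-4r)\le v_i-4r-\frac{r^2}2=v_i-4r-4\varepsilon.\tag{9}$$

*Step 4: Incentives within a block.* It suffices to consider one-stage deviations. During the lottery, at least one of players 1 and 2 produces fair bits whatever a single deviator does. The distribution of the remaining digits of $z$ is unaffected, so by (8) everyone is indifferent among all his actions.

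During learning, let $x$ and $x'$ be candidates of player $i$ at the list $P$. Then $P\cup\{x\}\subseteq g_1a(z)$ and $P\cup\{x'\}\subseteq g_2a(z)$ for some $g_1,g_2\in G_0$. An action combination contains just one action of each player, so $g=g_2g_1^{-1}$ fixes every element of $P$ and sends $x$ to $x'$.

This symmetry preserves the other players' current mixed actions. It carries the distribution of the rest of the block after $x$ to that after $x'$, and it preserves everyone's stage payoffs and the length of the block. The next state has already been determined by the lottery. Player $i$ is therefore indifferent among his candidates.

Finally, consider an action of probability zero in (b) or (c). By Theorem 1, applied from the current list, the expected discount factor to the end of the block is at least $(1-\kappa)(1-\beta)\ge1-\kappa-\varepsilon$. Stage payoffs are nonnegative, and the next promise lies in $[v_i-4r-\varepsilon,1]$. Conforming thus yields at least $v_i-4r-2\varepsilon-\kappa$. By (9), deviating yields at most $\kappa+v_i-4r-4\varepsilon$, which is no larger.

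The strategies are therefore subgame-perfect from every state. Applying an element of $G_0$ to a history leaves the states, the lottery outcomes, and the identities of deviators unchanged, and it maps each list to its image. So the strategies are $G_0$-invariant. Starting in state $(0,w-v)$ gives an equilibrium $\sigma^w$ with payoff $w$, for each $w$ with $\|w-v\|\le r$.

*Step 5: Separating the positions.* By Theorem 2 of Nash (1951), every finite game has a mixed equilibrium that is invariant under all its symmetries. Fix such an equilibrium of the stage game, with payoff vector $e$.

The players open with the switching rule in stages $0,\dots,L$, but give up if separation becomes too unlikely. Define $p(h)$ by backward induction. For a history of length $L+1$, let $p(h)=1$ if $h$ is separating and $p(h)=0$ otherwise. For a shorter history, let $\bar p(h)$ be the expectation of $p$ after one more stage of the switching rule, and put
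$$p(h)=\begin{cases}\bar p(h)&\text{if }\bar p(h)\ge1/4,\\0&\text{otherwise.}\end{cases}$$
At the first history with $p=0$, the players abandon the opening and play the stage equilibrium forever. If this never occurs, the opening *succeeds*.

By induction, $p(h)$ depends only on the length of $h$ and on the partition of the players into classes with equal records. In particular, $p(\emptyset)$ equals the common value of $p$ at histories of length one. Since $1-p(h)\le\frac43(1-\bar p(h))$,
$$1-p(\emptyset)\le\left(\frac43\right)^L\binom n2 2^{-L}\le\frac r4.\tag{10}$$

No single player can affect the probability of success. Reversing the new bits of all members of his class leaves the next partition unchanged, and the others' bits are fair. The distribution of the next partition is therefore independent of his action. Let $h^t$ be the history before stage $t$. By backward induction, whatever player $i$ does in the opening,
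$$\Pr\{\text{success}\mid h^t,a_i^t\}=p(h^t)\tag{11}$$
at every $h^t$ at which the opening has not been abandoned.

Let $X_i^t$ be the expected stage payoff of $a_i^t$ against the others' prescribed mixed actions at $h^t$, minus $e_i$. For a successful history $h$, define $w(h)$ by
$$\delta^{L+1}\bigl(w_i(h)-e_i\bigr)=\frac{v_i-e_i}{p(\emptyset)}-(1-\delta)\sum_{t=0}^L\delta^t\frac{X_i^t}{p(h^t)}.\tag{12}$$
Here $|X_i^t|\le1$, $p(h^t)\ge1/4$, and $\delta^{L+1}p(\emptyset)\ge1-\kappa-r/4\ge1/2$ by (4) and (10). Consequently,
$$\|w(h)-v\|\le2\left(\kappa+\frac r4\right)+8\kappa\le r.$$

Assign $\sigma^{w(h)}$ to one successful history $h$ in each $G$-orbit, and extend the assignment by Lemma 1. Because $v$ and $e$ are symmetric, $w(gh)=gw(h)$. Every successful history $h$ is thus followed by a subgame-perfect equilibrium with payoff $w(h)$, and the entire combination is attainable.

To check incentives in the opening, fix a history $h^t$ at which it is still under way. Let player $i$ behave arbitrarily until it ends. Measured relative to receiving $e_i$ forever, each stage $\tau\ge t$ in which the opening is under way contributes $(1-\delta)\delta^\tau X_i^\tau$ to his expected payoff. By (11), this contribution is exactly canceled in expectation by the term with index $\tau$ in (12). His payoff from stage $t$ onward, discounted to stage $0$, is therefore
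$$\delta^te_i+p(h^t)\left[\frac{v_i-e_i}{p(\emptyset)}-(1-\delta)\sum_{\tau<t}\delta^\tau\frac{X_i^\tau}{p(h^\tau)}\right].$$
This does not depend on his behavior from stage $t$ onward, and at $t=0$ it equals $v_i$. Play after abandonment is also subgame-perfect, which completes the proof. *Q.E.D.*

COROLLARY: *If $V$ has nonempty interior, then as $\delta\to1$ the set of attainable subgame-perfect equilibrium payoffs converges, in Hausdorff distance, to the set of symmetric vectors in $V$.*

PROOF: Every such payoff is symmetric and lies in $V$. Conversely, $V$ is convex and $G$-invariant, so averaging the images of an interior point gives a symmetric $v^*$ with some margin $\gamma^*>0$. For any symmetric $v\in V$ and $\lambda\in(0,1]$, the vector $(1-\lambda)v+\lambda v^*$ is symmetric, has margin $\lambda\gamma^*$, and is within $\lambda$ of $v$. Apply Theorem 3. *Q.E.D.*

## 6. ADDITIONAL EXAMPLES

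Two examples show that the horizon must grow with the size of the game, and that the lack of a common language is responsible.

THEOREM 4: *There are a constant $c>0$ and two families of games, each with $N$ unbounded, with the following properties. Every game has a symmetric vector $v$ with margin $1/4$ that is a subgame-perfect equilibrium payoff for all $\delta\ge9/10$ when players have a common language.*

*(i) In the first family each player has four actions. With no common language, any attainable combination with payoff $v$ requires $1/(1-\delta)\ge c\log N$.*

*(ii) In the second family there are three players. With positions identified but no common labels for actions, any attainable Nash equilibrium with payoff $v$ requires $1/(1-\delta)\ge c\log N/\log\log N$.*

PROOF: For (i), divide the players into $m\ge2$ pairs. Each player chooses one of two sides, and also chooses whether to make a costless gift to his partner. Thus $N=8m$. He receives $1/2$ if the members of every pair choose different sides, and a further $1/2$ if his partner makes the gift. Minmax payoffs are zero and $[1/2,1]^n$ is feasible, so $v=(3/4,\dots,3/4)$ has margin $1/4$.

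Exchanging the members of one pair is a symmetry. As long as they have always acted alike, this symmetry fixes the history, so they must use the same mixed action. They then act alike again with probability at least $1/4$. Given the history, these events are independent across pairs. The number of pairs that act alike throughout the first $t$ stages therefore stochastically dominates a binomial variable with parameters $m$ and $4^{-t}$.

Take $t=\lfloor\log_4(m/2)\rfloor$. Such a pair exists with probability at least $1-e^{-2}>3/4$, so expected payoffs are at most $5/8$ in each of the first $t$ stages. A total payoff of $3/4$ then requires $\delta^t\ge1/3$. Since $\delta^t\le e^{-(1-\delta)t}$,
$$\frac1{1-\delta}\ge\frac{\lfloor\log_4N\rfloor-2}{\ln3}.$$

For (ii), let $q\ge96$ be even. A *word* has $4q$ slots, each containing one of $q$ letters. Players 1, 2, and 3 choose words $x$, $y$, and $z$. Players 1 and 2 also choose whether to make a gift to each other, and each receives $1$ if given a gift and $0$ otherwise. Player 3 receives $1$ if either of the following occurs, and $0$ otherwise:

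- there is a *collision*, that is, a slot $j$ with $x_j=y_j$;
- he scores at least $32$ *hits*, that is, slots $j$ with $z_j\in\{x_j,y_j\}$.

Here $N=5q^{4q}$, and the feasible set is $[0,1]^3$. The minmax payoffs of players 1 and 2 are zero.

Suppose that player 1 draws his letters uniformly from one half of the alphabet and player 2 from the other half. There are then no collisions, and every word $z$ scores eight hits on average. By Markov's inequality, $\underline v_3\le1/4$. Hence $v=(1/2,1/2,1/2)$ has margin $1/4$.

Permuting the letters in any one slot, in the same way for all three players, is a symmetry that fixes every position. Consider any history of length $t\le q/96$. Call a letter *used* in a slot if someone has put it there. Each slot has at most $3t$ used letters. Let player 3 choose a used letter uniformly and independently in each slot, or any word if $t=0$.

Attainability makes the mixed actions of players 1 and 2 invariant under all permutations of the unused letters in each slot. Condition on the slots in which each of them plays a used letter, and on those letters. Their remaining letters are then independent and uniform over the unused letters of their slots. There are two cases.

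If both play unused letters in at least $2q$ slots, a collision occurs with probability at least $1-(1-1/q)^{2q}>3/4$.

Otherwise $t\ge1$, and in more than $2q$ slots at least one of them plays a used letter. Each of these slots is a hit with probability at least $1/(3t)\ge32/q$, independently of the others. The number of hits has mean $\mu\ge64$ and variance at most $\mu$. By Chebyshev's inequality, it is below $32$ with probability at most $4/\mu\le1/16$.

Player 3 can therefore earn at least $3/4$ in every stage $t\le q/96$. His payoff in any attainable Nash equilibrium is at least $\frac34(1-\delta^{q/96})$. For this to be at most $1/2$, it is necessary that
$$\frac1{1-\delta}\ge\frac q{96\ln3},$$
and $q$ is of order $\log N/\log\log N$.

It remains to consider play with a common language. Each example has a stage equilibrium that gives every player $i$ at most $v_i-1/4$. In the first, everyone chooses the same side and makes no gift. In the second, players 1 and 2 split the alphabet and make no gifts, and player 3 plays a best reply. Each example also has two action combinations that give every player $v_i+\rho$ and $v_i-\rho$ respectively, where $\rho$ is $1/4$ in the first and $1/2$ in the second.

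Start with the promise $v$. Play the higher combination when the current promise is at least $v$, and the lower one otherwise. The promise's common deviation $\eta$ from $v$ then moves to $(\eta\mp(1-\delta)\rho)/\delta$. For $\delta\ge9/10$, it stays within $(1-\delta)\rho/\delta\le1/18$ of zero. A deviation followed by permanent reversion to the stage equilibrium yields at most $v_i-1/4+1/10<v_i-1/18$. These strategies are therefore subgame-perfect, with payoff $v$. *Q.E.D.*

With the gifts removed, the first example has identical preferences, and it shows that the order of the bound in Theorem 2 is also best possible.

In the second example, the punishers must avoid each other while remaining unpredictable. Letters with a precedent are too few to be unpredictable, and letters without one cannot be divided between them. For many stages, the lack of a common language protects a deviator.

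## 7. RELATED WORK

The idea of attainability, and the use of history to label actions and positions, are due to Crawford and Haller (1990). Blume (2000) described partial languages by groups, and Alós-Ferrer and Kuzmics (2013) developed a general theory of symmetry and focal points. Kramarz (1996) studied dynamic focal points in a class of games with many players. Games like that of Section 2 were analyzed by Alpern and Reyniers (2002). Kuusisto and Rönnholm (2020) found the worst-case expected coordination time in two-player win-lose games, which is below three stages. Theorem 2 is less exact, but it covers every number of players and every common payoff function.

The closest work with conflicting interests is that of Bhaskar (2000), on symmetric two-player games, and Kuzmics, Palfrey, and Rogers (2014), on allocation games. The latter authors find that symmetry excludes some feasible and individually rational payoffs. Their payoffs are the possibly unequal ones that players obtain ex post, whereas Theorem 3 concerns expected payoffs at the start of play. I know of no earlier folk theorem in attainable strategies for general finite games, or of earlier bounds on the patience it requires as the game grows. Hörner and Takahashi (2016) obtain sharp rates of convergence in $\delta$ for a fixed game with a common language.

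Several components of the proof of Theorem 3 are standard. Player-specific rewards and compensation for punishers come from Fudenberg and Maskin (1986), who later removed public randomization (Fudenberg and Maskin (1991)). The recursion on promises follows Abreu, Pearce, and Stacchetti (1990). Phase (a) is a jointly controlled lottery, as in Aumann and Maschler (1995). Obtaining small supports by sampling is due to Althöfer (1994) and Lipton and Young (1994), and for many players to Babichenko, Barman, and Peretz (2014). The additional work here lies in learning those supports in additive time and in making all the learning optimal for the players.

The precedent rule is related to the parallel search problem of Karp, Upfal, and Wigderson (1988). It is also related to the algorithm of Anari, Gao, and Rubinstein (2024), which guesses coordinates independently and then verifies them. Those authors count rounds of oracle queries, and polynomially many are necessary in their models. Here, checking compatibility is free and only playing takes time, which is why a logarithmic bound is possible.

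Three questions remain open. For three players and a fixed margin, Theorems 3 and 4 differ by a factor of $\log\log N$. The best dependence on $\gamma$ is not determined. And, like other folk theorems, Theorem 3 does not explain how players select among equilibria, the higher-level problem emphasized in this setting by Goyal and Janssen (1996).

## APPENDIX

The following sampling lemma is used in Step 3. The averaging argument is that of Hoeffding (1963, Section 5).

LEMMA 2: *Let $r>0$, and let $k\ge(\ln N)/(2r^2)$ be an integer. For every player $i$, the other players have independent mixed actions, each using at most $k$ actions, against which $i$ can earn at most $\underline v_i+r$.*

PROOF: Let $\alpha_{-i}$ attain the minmax. For each $l\ne i$, draw actions $x_l^1,\dots,x_l^k$ from $\alpha_l$, all independently, and let $\hat\alpha_l$ be their empirical distribution. Fix $a_i$ and put $\mu=u_i(a_i,\alpha_{-i})\le\underline v_i$.

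Read superscripts modulo $k$. Then $u_i(a_i,\hat\alpha_{-i})$ is the average, over all vectors of shifts $s=(s_l)_{l\ne i}$, of
$$Y_s=\frac1k\sum_{t=1}^ku_i\bigl(a_i,(x_l^{t+s_l})_{l\ne i}\bigr).$$
Each $Y_s$ is an average of $k$ independent variables in $[0,1]$ with mean $\mu$. Hoeffding's lemma therefore gives $Ee^{\lambda(Y_s-\mu)}\le e^{\lambda^2/(8k)}$ for all $\lambda$. By convexity, the same bound holds with $u_i(a_i,\hat\alpha_{-i})$ in place of $Y_s$. Taking $\lambda=4kr$,
$$\Pr\{u_i(a_i,\hat\alpha_{-i})>\underline v_i+r\}\le e^{-2kr^2}\le1/N.$$
Player $i$ has fewer than $N$ actions, so some realization works against all of them. *Q.E.D.*

## REFERENCES

ABREU, D., D. PEARCE, AND E. STACCHETTI (1990): "Toward a Theory of Discounted Repeated Games with Imperfect Monitoring," *Econometrica*, 58, 1041–1063.

ALÓS-FERRER, C., AND C. KUZMICS (2013): "Hidden Symmetries and Focal Points," *Journal of Economic Theory*, 148, 226–258.

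ALPERN, S., AND D. REYNIERS (2002): "Spatial Dispersion as a Dynamic Coordination Problem," *Theory and Decision*, 53, 29–59.

ALTHÖFER, I. (1994): "On Sparse Approximations to Randomized Strategies and Convex Combinations," *Linear Algebra and Its Applications*, 199, 339–355.

ANARI, N., R. GAO, AND A. RUBINSTEIN (2024): "Parallel Sampling via Counting," arXiv:2408.09442.

AUMANN, R., AND M. MASCHLER, WITH R. STEARNS (1995): *Repeated Games with Incomplete Information*. Cambridge, MA: MIT Press.

BABICHENKO, Y., S. BARMAN, AND R. PERETZ (2014): "Simple Approximate Equilibria in Large Games," *Proceedings of the 15th ACM Conference on Economics and Computation*.

BHASKAR, V. (2000): "Egalitarianism and Efficiency in Repeated Symmetric Games," *Games and Economic Behavior*, 32, 247–262.

BLUME, A. (2000): "Coordination and Learning with a Partial Language," *Journal of Economic Theory*, 95, 1–36.

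CRAWFORD, V., AND H. HALLER (1990): "Learning How to Cooperate: Optimal Play in Repeated Coordination Games," *Econometrica*, 58, 571–595.

FUDENBERG, D., AND E. MASKIN (1986): "The Folk Theorem in Repeated Games with Discounting or with Incomplete Information," *Econometrica*, 54, 533–554.

——— (1991): "On the Dispensability of Public Randomization in Discounted Repeated Games," *Journal of Economic Theory*, 53, 428–438.

GOYAL, S., AND M. JANSSEN (1996): "Can We Rationally Learn to Coordinate?" *Theory and Decision*, 40, 29–49.

HOEFFDING, W. (1963): "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

HÖRNER, J., AND S. TAKAHASHI (2016): "How Fast Do Equilibrium Payoff Sets Converge in Repeated Games?" *Journal of Economic Theory*, 165, 332–359.

KARP, R., E. UPFAL, AND A. WIGDERSON (1988): "The Complexity of Parallel Search," *Journal of Computer and System Sciences*, 36, 225–253.

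KRAMARZ, F. (1996): "Dynamic Focal Points in N-Person Coordination Games," *Theory and Decision*, 40, 277–313.

KUUSISTO, A., AND R. RÖNNHOLM (2020): "Optimal Protocols for the Most Difficult Repeated Coordination Games," arXiv:2004.07381.

KUZMICS, C., T. PALFREY, AND B. ROGERS (2014): "Symmetric Play in Repeated Allocation Games," *Journal of Economic Theory*, 154, 25–67.

LIPTON, R., AND N. YOUNG (1994): "Simple Strategies for Large Zero-Sum Games with Applications to Complexity Theory," *Proceedings of the 26th ACM Symposium on Theory of Computing*, 734–740.

NASH, J. (1951): "Non-Cooperative Games," *Annals of Mathematics*, 54, 286–295.
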